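# Directional Sparsity with Pointwise Control Bounds: Superlinear Convergence of a Newton Method in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control problems with a positive $L^2$ control cost, a directional sparsity term, and pointwise bounds $u_a\le 0\le u_b$. Herzog, Stadler, and Wachsmuth proved local superlinear convergence of a semismooth Newton method without bounds and left the constrained case open. We extend their iteration to this case. With a line search, the extension converges q-superlinearly in $L^2$ from every starting point if the control-to-state map is compact or, more generally, satisfies a uniform integrability condition. Strict complementarity is not required. The method replaces one scalar coefficient on each nearly degenerate stripe by a secant slope. This correction can be omitted if the bounds stay away from zero and the optimal adjoint state belongs to $L^3$ on almost every stripe. Counterexamples show that the exponent 3 cannot be lowered and that the optimal control need not be a Newton differentiable function of the desired state. Under additional boundedness and measure conditions we obtain convergence orders up to two.

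**Key words.** directional sparsity, optimal control, control constraints, semismooth Newton, global convergence

**AMS subject classifications.** 49K20, 49M15, 49J52, 65K10

## 1. Introduction

Directional sparsity terms produce controls that vanish on entire stripes of the domain. In a time-dependent problem they select actuator locations that remain fixed in time. Since actuators have limited power, it is natural to combine such terms with pointwise bounds. This leads to the problem

$$
(\mathcal P)\qquad
\begin{aligned}
&\text{Minimize}&&\tfrac12\|\mathcal Su-y_d\|_H^2+\tfrac\alpha2\|u\|_2^2+\beta\|u\|_{1,2}\\
&\text{subject to}&&u_a\le u\le u_b\quad\text{a.e. in }\Omega,
\end{aligned}
$$

introduced by Herzog, Stadler, and Wachsmuth [8]. Here $\mathcal S$ is a linear control-to-state map, $\alpha,\beta>0$, and $\|u\|_{1,2}$ is the integral over $x_1$ of the $L^2$-norm of $u(x_1,\cdot)$.

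The main result of [8], Theorem 3.7, is the local superlinear convergence of a semismooth Newton method for $(\mathcal P)$ *without bounds*, under the assumption

$$
\mathcal S^\star\mathcal S\in\mathcal L(L^2(\Omega),L^{6,2}(\Omega)),\qquad \mathcal S^\star y_d\in L^{6,2}(\Omega).\tag{1.1}
$$

A second method in [8] handles bounds, but it is studied only after discretization and without a convergence proof. A formulation that permits a Newton analysis with bounds in function space is posed as an open problem in [8, section 6].

Several later contributions are related to ours. Annular and sectorial sparsity patterns are studied in [7], measure-valued controls in [11], semilinear equations and second-order conditions in [3], and discretization errors in [4]. Newton-type reweighting algorithms without bounds are developed in [12]. The closest results are those of Pieper [13] and D. Wachsmuth [15]. The former analyzes semismooth Newton methods based on proximal maps, including the explicit maps for directional sparsity without bounds or with a sign constraint. The latter, extending work of Hinze and Vierling [10], proves global and superlinear convergence for strongly convex problems whose dual functional is second-order semismooth. Box constraints and directional sparsity appear there as separate examples. To our knowledge, no superlinear convergence theorem in function space is available for their combination. We shall see that semismoothness can actually fail for it.

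We prove three results.

1. Let $u_a\le0\le u_b$ be arbitrary measurable bounds, and let $\mathcal S$ be compact or satisfy the weaker condition (1.2) below. Then a Newton method with a secant correction converges globally and q-superlinearly for every desired state (Theorem 3.5). The same holds for the uncorrected semismooth Newton method under an integrability condition on the degenerate stripes. This contains [8, Theorem 3.7].
2. If the bounds stay away from zero, the adjoint states are bounded, and the nearly active sets are small, both methods have an explicit order of convergence, which can be as large as two (Theorem 4.2).
3. There is a parabolic problem satisfying all standing assumptions of [8] for which the uncorrected method is no faster than linear from starting points arbitrarily close to the solution. For this problem, no reformulation of the optimality system is Newton differentiable, jointly in the unknown and the desired state, with uniformly invertible derivatives (Theorem 5.2 and Corollary 5.3).

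Section 2 reduces the optimality system to a single equation. In section 3 we introduce the method and prove the main theorem. Section 4 concerns the order of convergence, and section 5 contains the counterexamples.

**Notation.** The set $\Omega\subset\mathbb R^n\times\mathbb R^{N-n}$, $1\le n<N$, is bounded and measurable. Its cross sections, or *stripes*, are $\Omega_2(x_1)=\{x_2:(x_1,x_2)\in\Omega\}$, and $\Omega_1$ is the set of all $x_1$ whose stripe has positive measure. For $B\subset\Omega_1$ we put $\Omega_B=\{x\in\Omega:x_1\in B\}$. Lebesgue measure in any dimension is denoted by $\mu$, and $\chi_E$ is the characteristic function of $E$. The two model problems of [8] are the following.

*Example 1.1 (elliptic PDE).* Here $\Omega$ is a Lipschitz domain, $H=L^2(\Omega)$, and $y=\mathcal Su\in H_0^1(\Omega)$ solves $-\Delta y=u$.

*Example 1.2 (parabolic PDE).* Here $\Omega=\Omega_1\times(0,T)$ with a Lipschitz domain $\Omega_1$, $H=L^2(\Omega)$, and $\mathcal Su$ solves the heat equation with source $u$ and zero initial and Dirichlet data.

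**Function spaces.** We write $\|\cdot\|_\ell$ for the norm of $L^\ell(\Omega)$ and $|u|_{x_1,2}$ for the $L^2$-norm of $u(x_1,\cdot)$. The space $L^{\ell,2}(\Omega)$ is normed by the $L^\ell(\Omega_1)$-norm of $|u|_{\cdot,2}$. When a stripe is fixed, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega_2(x_1))$. For operators, $\|\cdot\|$ is the operator norm. As in [5, 9], $M$ is a *Newton derivative* of $f$ on a set $U$ if, for every $v\in U$,

$$
f(v')-f(v)-M(v')(v'-v)=o(\|v'-v\|)\qquad\text{as }v'\to v\text{ in }U.
$$

**Standing assumptions.** The space $H$ is a Hilbert space, $y_d\in H$, $\mathcal S\in\mathcal L(L^2(\Omega),H)$, and $\alpha,\beta>0$. The bounds are measurable with $-\infty\le u_a\le0\le u_b\le\infty$. We denote the admissible set by $U_{\rm ad}$ and the set of points where at least one bound is finite by $\Omega_c$. In sections 3 and 4 we assume

$$
\|\chi_{\Omega_B}\mathcal S^\star\|\to0\quad\text{as }\mu(B)\to0,\ B\subset\Omega_1,\tag{1.2a}
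$$

$$
\|\chi_E\mathcal S^\star\|\to0\quad\text{as }\mu(E)\to0,\ E\subset\Omega_c.\tag{1.2b}
$$

Both conditions hold if $\mathcal S$ is compact, because $\chi_Ev\to0$ uniformly for $v$ in a compact subset of $L^2(\Omega)$ as $\mu(E)\to0$. Hence Examples 1.1 and 1.2 are covered in every dimension. Moreover,

$$
\|\chi_E\mathcal S^\star\|^2=\|\chi_E\mathcal S^\star\mathcal S\chi_E\|\le\|\chi_E\mathcal S^\star\mathcal S\|.
$$

By Hölder's inequality, (1.2a) therefore holds if $\mathcal S^\star\mathcal S$ is bounded into $L^{\ell,2}(\Omega)$ for some $\ell>2$, and both conditions hold if it is bounded into $L^\ell(\Omega)$. Without bounds, (1.2b) is void and (1.1) implies (1.2).

## 2. Analysis of the problem

We express the optimal control in terms of the adjoint state and then introduce a merit function.

### 2.1. Computation of the proximal map

Fix a stripe and let $\Pi v=\min(u_b,\max(u_a,v))$. Define $\Pi_0v$ to be zero at points where $v>0=u_b$ or $v<0=u_a$, and equal to $v$ elsewhere. Both maps are pointwise projections onto intervals, and $\Pi_0$ is the identity if $u_a<0<u_b$. For $p\in L^2(\Omega_2(x_1))$ set

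$$
q=\Pi_0p,\qquad s=\|q\|-\beta,\qquad
g=\operatorname*{arg\,min}_{u_a\le v\le u_b}\Big(\frac\alpha2\|v\|^2+\beta\|v\|-\langle p,v\rangle\Big).\tag{2.1}
$$

The next lemma determines $g$ from one scalar equation. A reduction of this kind is known in finite dimensions [1, section 5.3]; see also the projection formulas in [3] and the reweighting function in [12].

**Lemma 2.1.** *If $s>0$, the equation*

$$
(1-\alpha\theta)\,\|\Pi(\theta p)\|=\beta\theta\tag{2.2}
$$

*has exactly one solution $\theta\in(0,1/\alpha)$. If $s\le0$, put $\theta=0$. In both cases $g=\Pi(\theta p)$.*

*Proof.* Every admissible $v$ satisfies $\langle p,v\rangle\le\langle q,v\rangle\le\|q\|\|v\|$. Thus $g=0$ if $s\le0$.

Let $s>0$ and $w_\theta=\Pi(\theta p)/\theta$. Pointwise, $|w_\theta|$ is continuous and nonincreasing in $\theta$, is bounded by $|q|$, and is positive where $q\ne0$. Also $w_\theta\to q$ as $\theta\to0$. By dominated convergence, $(1-\alpha\theta)\|w_\theta\|$ decreases continuously and strictly from $\|q\|>\beta$ to $0$ on $(0,1/\alpha)$. Hence (2.2) has a unique solution.

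For this solution, $v_*=\Pi(\theta p)\neq0$ satisfies $1/\theta=\alpha+\beta/\|v_*\|$. The variational inequality of the projection becomes

$$
\big\langle \alpha v_*+\beta v_*/\|v_*\|-p,\ v-v_*\big\rangle\ge0\quad\text{for all admissible }v,
$$

which characterizes $g$. ∎

For $s>0$ we use the abbreviations

$$
r=\|g\|,\qquad e=g/r,\qquad w=g/\theta,\qquad \sigma=1-\alpha\theta,\qquad \chi=\chi_{\{u_a<\theta p<u_b\}}.
$$

The definitions and (2.2) give

$$
\theta=\frac r{\alpha r+\beta},\qquad \sigma r=\beta\theta,\qquad \|w\|=\alpha r+\beta=\frac\beta\sigma,\qquad \chi w=\chi p=\chi q.\tag{2.3}
$$

Since $|w|\le|q|$, we also have $\alpha r\le s$. The first identity in (2.3) remains true for $s\le0$, with $r=0$.

Quantities belonging to a second argument $\bar p$ carry a bar, and we always write $h=p-\bar p$. Strong convexity in (2.1) and the first identity in (2.3) imply

$$
\|g-\bar g\|\le\frac{\|h\|}\alpha,\qquad|\theta-\bar\theta|\le\frac{\|h\|}{\alpha\beta},\qquad|s-\bar s|\le\|h\|.\tag{2.4}
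$$

### 2.2. Optimality conditions and a merit function

For $p\in L^2(\Omega)$ we apply Lemma 2.1 on each stripe. The resulting function $\theta$ is measurable, since for $0<c<1/\alpha$ we have $\theta(x_1)>c$ if and only if $(1-\alpha c)|\Pi(cp)|_{x_1,2}>\beta c$. Thus $G(p):=\Pi(\theta p)$ belongs to $L^2(\Omega)$ and attains the maximum in

$$
\varphi(p):=\max_{v\in U_{\rm ad}}\Big(\int_\Omega pv\,\mathrm dx-\frac\alpha2\|v\|_2^2-\beta\|v\|_{1,2}\Big).
$$

We define $L=1+\|\mathcal S\|^2/\alpha$ and

$$
Pu=\mathcal S^\star(y_d-\mathcal Su),\qquad F(u)=u-G(Pu),\qquad
\Phi(y)=\tfrac12\|y\|_H^2+\varphi(\mathcal S^\star(y_d-y)).
$$

**Lemma 2.2.** *Problem $(\mathcal P)$ has a unique solution $\bar u$, which is the only zero of $F$. The function $\Phi$ is strongly convex with modulus $1$, has an $L$-Lipschitz gradient, and is minimized by $\mathcal S\bar u$. Moreover, $\nabla\Phi(\mathcal Su)=\mathcal SF(u)$ and*

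$$
\|\mathcal S(u-\bar u)\|_H\le\|\mathcal SF(u)\|_H\le L\|\mathcal S(u-\bar u)\|_H.\tag{2.5}
$$

*Proof.* Let $J_0$ be the sum of the two control costs and the indicator function of $U_{\rm ad}$. It is proper, lower semicontinuous, and $\alpha$-strongly convex, which gives existence and uniqueness. Its conjugate $\varphi$ is differentiable with the $1/\alpha$-Lipschitz gradient $G$; see [2, Chapters 12 and 18]. The optimality condition $Pu\in\partial J_0(u)$ is therefore equivalent to $u=G(Pu)$. The remaining claims follow from $\nabla\Phi(y)=y-\mathcal SG(\mathcal S^\star(y_d-y))$ and the convexity of $\varphi$. ∎

From now on $\bar p=P\bar u$, so that $\bar g=\bar u$. We call a stripe *degenerate* if $\bar s=0$.

## 3. Newton method I: Global and superlinear convergence

On a stripe with $s>0$ we introduce the coefficients

$$
\gamma_{\rm tan}=\frac{\sigma\theta}{1-\sigma\|\chi e\|^2},\qquad\gamma_{\rm sec}=\frac{\sigma r}{s}.
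$$

The first results from formal differentiation of (2.2). The second contains the secant slope $r/s$ of the norm of the control as a function of $s$. Given a threshold $\tau\ge0$, we define $D_\tau(p)$ stripewise by

$$
D_\tau(p)v=\begin{cases}
0&\text{if }s\le0,\\
\theta\chi v+\gamma_{\rm sec}\langle\chi e,v\rangle\chi e&\text{if }0<s\le\tau,\\
\theta\chi v+\gamma_{\rm tan}\langle\chi e,v\rangle\chi e&\text{if }s>\tau.
\end{cases}\tag{3.1}
$$

We consider two choices of the threshold:

$$
\text{secant rule: }\ \tau(u)=\|\mathcal SF(u)\|_H^{1/2},\qquad\qquad\text{tangent rule: }\ \tau(u)=0.
$$

**Algorithm.** Choose a rule and $u_0\in L^2(\Omega)$. For $k=0,1,\dots$, solve

$$
\big(I+D_{\tau(u_k)}(Pu_k)\,\mathcal S^\star\mathcal S\big)d_k=-F(u_k)\tag{3.2}
$$

and set $u_{k+1}=u_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$
\Phi(\mathcal Su_k+t\,\mathcal Sd_k)\le\Phi(\mathcal Su_k)-\frac t4\|\mathcal Sd_k\|_H^2.\tag{3.3}
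$$

Using the square root of a residual to detect degeneracy is an idea of Facchinei, Fischer, and Kanzow [6]. Up to a change of variables, $\Phi$ is the dual merit function of [10, 15]. We use (3.3) in place of the Armijo test because full steps can then be guaranteed without a second-order expansion of $\Phi$.

The secant rule will need no further assumption. For the tangent rule we require that, on almost every degenerate stripe,

$$
\Lambda(\vartheta):=\int_{\{x_2\,:\ \vartheta\bar q\,\notin\,[u_a,u_b]\}}\bar q^{\,2}\,\mathrm dx_2=o(\vartheta)\qquad\text{as }\vartheta\searrow0.\tag{3.4}
$$

No uniformity in $x_1$ is assumed.

We first relate the error after a full step to the remainder

$$
R=G(p)-G(\bar p)-D_\tau(p)h.
$$

**Lemma 3.1.** *Let $p=Pu$, $\tau\ge0$, and $D=D_\tau(p)$. Then $D$ is self-adjoint with $0\le D\le\alpha^{-1}I$, both on each stripe and on $L^2(\Omega)$. The operator $M=I+D\mathcal S^\star\mathcal S$ is invertible, with*

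$$
M^{-1}=I-D\mathcal S^\star(I+\mathcal SD\mathcal S^\star)^{-1}\mathcal S,\qquad\|M^{-1}\|\le L,\tag{3.5}
$$

*and the step $d=-M^{-1}F(u)$ satisfies $u+d-\bar u=M^{-1}R$.*

*Proof.* Since $\|\chi e\|\le1$ and $\alpha r\le s$, both coefficients lie in $[0,\sigma/\alpha]$. As $\theta+\sigma/\alpha=1/\alpha$, the claims on $D$ follow. In particular, $I+\mathcal SD\mathcal S^\star$ is self-adjoint and bounded below by $I$, so its inverse has norm at most one. Multiplication verifies the formula in (3.5), and the bound follows from it. Finally, $h=-\mathcal S^\star\mathcal S(u-\bar u)$ and $\bar u=G(\bar p)$ give $M(u-\bar u)-F(u)=R$. ∎

To estimate $R$, put $z=\theta p$ and $\bar z=\bar\theta\bar p$. Let $\Delta(x)\in(0,\infty]$ be the smallest positive value among $|\bar z(x)-u_a(x)|$ and $|\bar z(x)-u_b(x)|$, with $\Delta(x)=\infty$ if both vanish. Define

$$
\mathcal N=\{x\in\Omega:|z-\bar z|\ge\Delta\}\subset\Omega_c.
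$$

We begin with the stripes on which the optimal control does not vanish.

**Lemma 3.2.** *Consider a stripe with $\bar r\ge r_0>0$, and let $\|h\|\le\alpha r_0/2$ and $\tau<\alpha r_0/2$. Then*

$$
R=\zeta+\frac{\gamma_{\rm tan}}\theta\langle e,\zeta\rangle\chi e,\tag{3.6}
$$

*where $\gamma_{\rm tan}/\theta\le c$ and, pointwise on the stripe,*

$$
|\zeta|\le c\Big(\chi_{\mathcal N}\big(|h|+\|h\|\,|\bar p|\big)+\|h\|\,|h|+\|h\|^2|p|\Big).\tag{3.7}
$$

*The constant $c$ depends only on $\alpha$, $\beta$, and $r_0$.*

*Proof.* By (2.4), all points on the segment between $g$ and $\bar g$ have norm at least $r_0/2$. Hence $s\ge\alpha r>\tau$, so the tangent coefficient is used, and $\gamma_{\rm tan}/\theta\le1/(\alpha\theta)\le c$.

*First step: the scalar factor.* The function $v\mapsto\|v\|/(\alpha\|v\|+\beta)$ has gradient $\sigma^2e/\beta$ at $g$. Its second derivative is bounded on $\{\|v\|\ge r_0/2\}$. Thus

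$$
\theta-\bar\theta=\frac{\sigma^2}\beta\langle e,g-\bar g\rangle+\eta,\qquad|\eta|\le c\|h\|^2.
$$

*Second step: the projection.* Let $\rho=\Pi z-\Pi\bar z-\chi(z-\bar z)$. Difference quotients of $\Pi$ lie in $[0,1]$, so $|\rho|\le|z-\bar z|$. At a point outside $\mathcal N$, the segment from $\bar z$ (excluded) to $z$ (included) contains no bound. Then $\Pi$ is affine with slope $\chi$ on its closure, and $\rho=0$. Consequently,

$$
|\rho|\le\chi_{\mathcal N}\,|\theta h+(\theta-\bar\theta)\bar p|.
$$

*Combining the steps.* We insert $z-\bar z=\theta h+(\theta-\bar\theta)(p-h)$ and $\chi p=(\beta/\sigma)\chi e$ into $g-\bar g=\chi(z-\bar z)+\rho$. This gives

$$
g-\bar g=\theta\chi h+\sigma\langle e,g-\bar g\rangle\chi e+\zeta,\qquad
\zeta:=\rho-(\theta-\bar\theta)\chi h+\eta\chi p,
$$

and (3.7) follows from (2.4). By the definition of $\gamma_{\rm tan}$, the function $v=D_\tau(p)h$ solves $v=\theta\chi h+\sigma\langle e,v\rangle\chi e$. Subtraction yields $R=\sigma\langle e,R\rangle\chi e+\zeta$. Testing with $e$, we find $(1-\sigma\|\chi e\|^2)\langle e,R\rangle=\langle e,\zeta\rangle$, which proves (3.6). ∎

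The constant in Lemma 3.2 deteriorates as $r_0\to0$, so degenerate stripes need a different argument.

**Lemma 3.3.** *Consider a degenerate stripe, a sequence $p_j\to\bar p$ converging in norm and almost everywhere on the stripe, and thresholds $\tau_j\ge0$. Suppose that $s_j\le\tau_j$ for all large $j$, or that (3.4) holds on the stripe. Then $\|R_j\|=o(\|h_j\|)$.*

*Proof.* We have $\bar g=0$, and $R_j=0$ whenever $s_j\le0$. We may thus assume $s_j>0$, and we drop the index. By (2.4), the numbers $r$, $s$, and $\theta$ are $O(\|h\|)$. Put $\bar e=\bar q/\beta$, which is a unit vector.

*First step: reduction to a scalar.* We have $\|w-\Pi(\theta\bar p)/\theta\|\le\|h\|$, and $\Pi(\theta\bar p)/\theta\to\bar q$ by dominated convergence. Hence $w\to\bar q$ and $e\to\bar e$ in norm.

At almost every point with $\bar q>0$, we have $u_b>0$ and eventually $0<\theta p<u_b$, that is, $\chi=1$. The same argument applies where $\bar q<0$. Thus $(1-\chi)\bar e\to0$ in norm, and therefore $\chi e\to\bar e$.

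The function $\frac12\|\Pi_0\,\cdot\,\|^2$ has the Lipschitz gradient $\Pi_0$. It follows that $\beta s+s^2/2=\langle\bar q,h\rangle+O(\|h\|^2)$, and so

$$
\langle\chi e,h\rangle=s+o(\|h\|).
$$

If $\gamma\in[0,1/\alpha]$ denotes the coefficient used in (3.1), we obtain

$$
R=re-\theta\chi h-\gamma\langle\chi e,h\rangle\chi e=(r-\gamma s)\chi e+o(\|h\|).
$$

It remains to show that $r-\gamma s=o(\|h\|)$.

*Second step: the secant coefficient.* Here $r-\gamma_{\rm sec}s=\alpha\theta r=O(\|h\|^2)$. This settles all indices with $s\le\tau$.

*Third step: the tangent coefficient.* Assume (3.4) and let $\delta=\|(1-\chi)q\|^2$. Consider a point with $\chi=0$ and $q\ne0$. If $|\bar p|\le|h|$ there, then $|q|\le2|h|$. Otherwise $p$ and $\bar p$ have the same sign and $|p|<2|\bar p|$. In that case $\bar q=\bar p$, and $2\theta\bar q\notin[u_a,u_b]$ because $\theta p$ reaches the bound of its own sign. Hence

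$$
\delta\le4\|h\|^2+4\Lambda(2\theta)=o(\|h\|).
$$

Put $\delta'=\|(1-\chi)e\|^2$. From (2.3) and $|w|\le|q|$ we get

$$
\delta'\le\frac{\delta}{\beta^2},\qquad
0\le s-\alpha r=\frac{\|q\|^2-\|w\|^2}{\|q\|+\|w\|}\le\frac\delta{2\beta}.
$$

Since $\gamma_{\rm tan}=\sigma\theta/(\alpha\theta+\sigma\delta')$ and $\sigma r=\beta\theta$, we also have

$$
0\le\sigma r-\alpha r\gamma_{\rm tan}=\frac{\beta\theta\,\sigma\delta'}{\alpha\theta+\sigma\delta'}\le\frac{\beta\delta'}\alpha.
$$

Together these estimates give $r-\gamma_{\rm tan}s=\alpha\theta r+O(\delta)=o(\|h\|)$. ∎

The two preceding lemmas are not uniform in $x_1$. Assumption (1.2) nevertheless allows us to pass to the whole domain. It takes the place of the norm gap used in [9, 14].

**Lemma 3.4.** *Suppose that the secant rule is used, or that the tangent rule is used and (3.4) holds. With $p=Pu$ and $\tau=\tau(u)$,*

$$
\|R\|_2=o\big(\|\mathcal S(u-\bar u)\|_H\big)\qquad\text{as }\|\mathcal S(u-\bar u)\|_H\to0.
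$$

*Proof.* If $\mathcal Su=\mathcal S\bar u$, then $R=0$. Let $(u_j)$ be any sequence with $0<\varepsilon_j:=\|\mathcal S(u_j-\bar u)\|_H\to0$. It suffices to prove $\|R_j\|_2=o(\varepsilon_j)$ along a subsequence. For every measurable $E$ we have $\|\chi_Eh_j\|_2\le\|\chi_E\mathcal S^\star\|\varepsilon_j$. By (2.5), $\tau_j\to0$.

*First step: choice of the subsequence.* Since $\|h_j\|_2=O(\varepsilon_j)$, we may assume that $h_j\to0$ a.e. in $\Omega$ and

$$
|h_j|_{x_1,2}=o(\varepsilon_j^{1/2})\quad\text{for almost all }x_1.\tag{3.8}
$$

By (2.4), $z_j\to\bar z$ a.e. Since $\Delta>0$, this implies $\chi_{\mathcal N_j}\to0$ a.e., and thus $\mu(\mathcal N_j)\to0$. Now (1.2b) gives $\|\chi_{\mathcal N_j}h_j\|_2=o(\varepsilon_j)$. After passing to a further subsequence,

$$
|\chi_{\mathcal N_j}h_j|_{x_1,2}=o(\varepsilon_j)\quad\text{for almost all }x_1.\tag{3.9}
$$

*Second step: convergence on each stripe.* Define

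$$
a_j(x_1)=\frac{|R_j|_{x_1,2}}{\varepsilon_j+|h_j|_{x_1,2}}.
$$

By (2.4) and Lemma 3.1, $a_j\le2/\alpha$. We claim that $a_j\to0$ a.e.

- If $\bar s<0$, then $R_j=0$ on the stripe for large $j$.
- If $\bar s>0$, then Lemma 3.2 applies for large $j$ with $r_0=\bar r(x_1)$. The claim follows from (3.6)–(3.9), since $|\chi_{\mathcal N_j}\bar p|_{x_1,2}\to0$ by dominated convergence.
- If $\bar s=0$, we use Lemma 3.3. For the tangent rule its hypothesis is (3.4). For the secant rule, (2.4), (3.8), and (2.5) give $s_j\le|h_j|_{x_1,2}\le\varepsilon_j^{1/2}\le\tau_j$ for large $j$.

*Third step: integration.* Fix $a>0$ and let $B_j=\{a_j>a\}$. Then $\mu(B_j)\to0$ and

$$
\frac{\|R_j\|_2}{\varepsilon_j}\le a\big(\mu(\Omega_1)^{1/2}+\|\mathcal S\|\big)+\frac2\alpha\big(\mu(B_j)^{1/2}+\|\chi_{\Omega_{B_j}}\mathcal S^\star\|\big).
$$

The last term tends to zero by (1.2a). As $a$ was arbitrary, the assertion follows. ∎

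We can now prove the main result.

**Theorem 3.5.** *Let the standing assumptions, including (1.2), hold. Suppose that the secant rule is used, or that the tangent rule is used and (3.4) holds. Then the algorithm is well defined for every $u_0\in L^2(\Omega)$ and has the following properties.*

(i) *For all $k$, we have $t_k\ge3/(4L)$ and*

$$
\Phi(\mathcal Su_{k+1})-\Phi(\mathcal S\bar u)\le\Big(1-\frac3{8L^3}\Big)\big(\Phi(\mathcal Su_k)-\Phi(\mathcal S\bar u)\big).
$$

(ii) *We have $t_k=1$ for all large $k$, and for all $k$ if $u_0$ is sufficiently close to $\bar u$.*

(iii) *The iterates converge to $\bar u$ q-superlinearly in $L^2(\Omega)$. More precisely,*

$$
\|u_{k+1}-\bar u\|_2=o\big(\|\mathcal S(u_k-\bar u)\|_H\big).
$$

*Proof.* Write $y=\mathcal Su_k$, $\bar y=\mathcal S\bar u$, $v=\mathcal Sd_k$, and $D=D_{\tau(u_k)}(Pu_k)$.

*First step: global convergence.* Applying $\mathcal S$ to (3.2) gives

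$$
(I+\mathcal SD\mathcal S^\star)v=-\nabla\Phi(y).\tag{3.10}
$$

Hence $\langle\nabla\Phi(y),v\rangle_H\le-\|v\|_H^2$ and $\|\nabla\Phi(y)\|_H\le L\|v\|_H$. In particular,

$$
\Phi(y+tv)\le\Phi(y)-(t-Lt^2/2)\|v\|_H^2.
$$

So (3.3) holds for $t\le3/(2L)$, and $t_k\ge3/(4L)$. By strong convexity,

$$
\Phi(y)-\Phi(y+t_kv)\ge\frac3{16L^3}\|\nabla\Phi(y)\|_H^2\ge\frac3{8L^3}\big(\Phi(y)-\Phi(\bar y)\big).
$$

This proves (i) and shows that $\mathcal Su_k\to\bar y$.

*Second step: full steps.* Let $\varepsilon=\|y-\bar y\|_H$. Lemmas 3.1 and 3.4 yield

$$
\|u_k+d_k-\bar u\|_2\le L\|R\|_2=o(\varepsilon).\tag{3.11}
$$

Thus there is $\varepsilon_0>0$, independent of $u_0$, such that $\varepsilon\le\varepsilon_0$ implies $\|y+v-\bar y\|_H\le\varepsilon/(4\sqrt L)$. In that case $\|v\|_H\le5\varepsilon/4$ and

$$
\Phi(y)-\Phi(y+v)\ge\frac{\varepsilon^2}2-\frac L2\|y+v-\bar y\|_H^2\ge\frac{15}{32}\varepsilon^2\ge\frac14\|v\|_H^2.
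$$

The full step is therefore accepted, and the next iterate again satisfies $\varepsilon\le\varepsilon_0$. This proves (ii). Statement (iii) now follows from (3.11). ∎

*Relation to the unconstrained method.* If no nonzero bound is active on a stripe, then $\chi e=e$ and $w=q$, so that $\gamma_{\rm tan}=\gamma_{\rm sec}=\sigma/\alpha$. Without bounds we also have $\theta=\alpha^{-1}\max(0,1-\beta/\|p\|)$, and (3.2) is exactly the Newton equation of [8, section 3] for either rule. Since (1.1) then implies (1.2), Theorem 3.5 contains [8, Theorem 3.7]. With bounds, each evaluation of $G$ additionally requires solving the scalar equations (2.2), which do not involve the state equation.

*On condition (3.4).* The condition is void if the degenerate stripes form a null set. It also holds if the bounds take only the values $0$ and $\pm\infty$, because then $\Lambda=0$. If all nonzero values of $|u_a|$ and $|u_b|$ are at least $c_0>0$, then

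$$
\Lambda(\vartheta)\le\frac\vartheta{c_0}\int_{\{\vartheta|\bar p|>c_0\}}|\bar p|^3\,\mathrm dx_2.
$$

For such bounds, (3.4) holds whenever $\bar p(x_1,\cdot)\in L^3(\Omega_2(x_1))$ for almost all $x_1$. This applies to Example 1.1 with $N\le6$, where $\bar p\in H_0^1(\Omega)\subset L^3(\Omega)$, and to Example 1.2, where $\bar p\in L^2(\Omega_1;H^1(0,T))$.

## 4. Newton method II: The order of convergence

In this section we assume in addition that there are $c_0,C>0$, $\nu\in[1,2]$, and $\kappa\in(0,1]$ such that

$$
u_a\le-c_0,\qquad u_b\ge c_0,\tag{4.1a}
$$

$$
\mathcal S^\star y_d\in L^\infty(\Omega),\qquad\|\mathcal S^\star\mathcal Sv\|_\infty\le C\|v\|_\nu\quad\text{for all }v\in L^2(\Omega),\tag{4.1b}
$$

$$
\mu\{x_1:0<|\bar s|\le\varepsilon\}+\mu\{x:\Delta\le\varepsilon\}\le C\varepsilon^\kappa\quad\text{for all }\varepsilon>0.\tag{4.1c}
$$

Measure conditions like (4.1c) are a standard way to obtain orders of semismoothness for pointwise problems [10, 14]. Note that (4.1c) allows the degenerate stripes, and the set where $\bar z$ equals a bound, to have positive measure.

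In Example 1.1 with $N\le3$, the operator $\mathcal S=\mathcal S^\star$ maps $L^2$ into $L^\infty$ and, by duality, $L^1$ into $L^2$. Hence (4.1b) holds with $\nu=1$. In Example 1.2, the Gaussian bound for the heat kernel and Young's inequality give $\mathcal S:L^\nu\to L^{2\nu}$ and $\mathcal S^\star:L^{2\nu}\to L^\infty$ if $\nu>(n+2)/4$. For bounded $y_d$, condition (4.1b) then holds with every such $\nu\in[1,2]$.

**Lemma 4.1.** *Assume (4.1). If $\varepsilon:=\|h\|_\infty$ and $\tau$ are sufficiently small, then $\|R\|_\nu\le C\varepsilon^{1+\kappa/\nu}$.*

*Proof.* All constants below are independent of the stripe. Let $\varepsilon\le1$, $K=\|\bar p\|_\infty+1$, and $\theta_0=c_0/(2K)$. Since $\Omega$ is bounded, $\|h\|\le C\varepsilon$ on every stripe. Where $s>0$, we have $|e|=|w|/\|w\|\le K/\beta$. Together with (2.4), this gives the pointwise bounds

$$
|z-\bar z|\le C\varepsilon,\qquad|R|\le|z-\bar z|+|D_\tau(p)h|\le C\varepsilon.\tag{4.2}
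$$

*First part: stripes with $\bar\theta>\theta_0$.* Here $\bar r\ge\beta\theta_0$, so Lemma 3.2 applies with a uniform constant. It yields

$$
|\zeta|\le C(\varepsilon\chi_{\mathcal N}+\varepsilon^2),\qquad |R|\le|\zeta|+C\int_{\Omega_2(x_1)}|\zeta|\,\mathrm dx_2.
$$

By (4.2), $\mathcal N\subset\{\Delta\le C\varepsilon\}$. Hölder's inequality and (4.1c) show that these stripes contribute at most $C(\varepsilon^{1+\kappa/\nu}+\varepsilon^2)$ to $\|R\|_\nu$.

*Second part: stripes with $\bar\theta\le\theta_0$.* For small $\varepsilon$ we have $|z|,|\bar z|<c_0$, so no bound is active. If $s,\bar s\le0$, then $R=0$.

If $s>0$ and $\bar s\ge0$, then $\theta=\Theta(p)$ and $\bar\theta=\Theta(\bar p)$, where $\Theta(v)=(1-\beta/\|v\|)/\alpha$. Both coefficients equal $\sigma/\alpha$, and

$$
R=\big(\Theta(p)-\Theta(\bar p)-\Theta'(p)h\big)p-(\theta-\bar\theta)h.
$$

Since $\Theta''$ is bounded on $\{\|v\|\ge\beta/2\}$, we get $|R|\le C\varepsilon^2$.

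In the remaining cases, $0<|\bar s|\le|s-\bar s|\le C\varepsilon$. By (4.1c) and (4.2), these stripes contribute at most $C\varepsilon^{1+\kappa/\nu}$. As $\kappa/\nu\le1$, the assertion follows. ∎

**Theorem 4.2.** *Assume (4.1). For either rule and every $u_0\in L^2(\Omega)$, the iterates converge to $\bar u$ and satisfy*

$$
\|u_{k+1}-\bar u\|_\nu\le C\|u_k-\bar u\|_\nu^{1+\kappa/\nu}\qquad\text{for all large }k.
$$

*If $\kappa=\nu=1$, the convergence is q-quadratic in $L^1(\Omega)$.*

*Proof.* Conditions (4.1a) and (4.1b) imply (1.2) and (3.4). By Theorem 3.5, $u_k\to\bar u$, $\tau(u_k)\to0$, and eventually $t_k=1$. From (4.1b) we obtain

$$
\|h\|_\infty\le C\|u_k-\bar u\|_\nu,\qquad
\|\mathcal SR\|_H^2\le\|\mathcal S^\star\mathcal SR\|_\infty\|R\|_1\le C\|R\|_\nu^2.
$$

Since $\nu\le2$, Lemma 3.1 gives $\|u_{k+1}-\bar u\|_\nu\le\|R\|_\nu+C\|\mathcal SR\|_H\le C\|R\|_\nu$. Lemma 4.1 completes the proof. ∎

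## 5. Counterexamples

We now show that the tangent rule can fail without (3.4), and that this failure is not caused by our choice of formulation. Throughout, $\Omega=(0,1)^2$ with coordinates $(x_1,t)$, and $\alpha=\beta=1$.

### 5.1. Failure of semismoothness

*Example 5.1.* Let $H=L^2(0,1)$ and $\mathcal Su=y(\cdot,1)$, where $y_t-y_{x_1x_1}=u$ with zero initial and Neumann data. Let $y_d\equiv1+\lambda$ with $\lambda\ge0$, and

$$
u_b=-u_a=b(t):=32^{-j}\quad\text{for }32^{-j-1}<t\le32^{-j},\quad j=0,1,\dots.
$$

The operator $\mathcal S$ is bounded into $H^1(0,1)$ and hence compact. Its adjoint is bounded into $L^2(0,1;H^1(0,1))\hookrightarrow L^{6,2}(\Omega)$. The bounds belong to $L^\infty(\Omega)$ and satisfy $u_a<0<u_b$. Thus both our standing assumptions and those of [8] hold. We denote the optimal control by $\bar u_\lambda$.

For $\lambda=0$ we have $\bar u_0=0$ and $\bar p\equiv1$. Every stripe is degenerate, and $\Lambda(\vartheta)=\mu\{b<\vartheta\}\le\vartheta$. So (3.4) holds with $O(\vartheta)$ in place of $o(\vartheta)$.

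**Theorem 5.2.** *The following statements hold in Example 5.1.*

(i) *For $\lambda=0$, there are starting points arbitrarily close to $\bar u_0$ in $L^\infty(\Omega)$ for which the tangent rule takes only full steps and $\|u_k-\bar u_0\|_2\ge c\,32^{-k}$ for all $k$, with some $c>0$.*

(ii) *The map $\lambda\mapsto\bar u_\lambda\in L^2(\Omega)$ has no Newton derivative on any interval $[0,\lambda_0)$.*

*Proof.* If $u$ is independent of $x_1$, then $\mathcal Su$ is the constant $\int_0^1u\,\mathrm dt$. The adjoint $\mathcal S^\star$ maps each constant to the same constant. By (3.5), the iteration preserves independence of $x_1$.

*First step: a parametrization.* For a number $z\in(0,1)$ define

$$
m(z)=\int_0^1\min(z,b)\,\mathrm dt,\qquad
\psi(z)=\int_0^1\max\Big(0,1-\frac{b^2}{z^2}\Big)\mathrm dt,\qquad
\xi(z)=z+\frac1{\sqrt{1-\psi(z)}}-1.
$$

The functions $m$ and $\xi$ are continuous and strictly increasing, and they tend to zero as $z\to0$. We have $\|\min(z,b)\|=z\sqrt{1-\psi(z)}$. For the constant $p=1+\xi(z)$, equation (2.2) is therefore solved by $\theta=z/p$, and

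$$
G(p)=\min(z,b),\qquad\mathcal SG(p)=m(z).\tag{5.1}
$$

Suppose that $z$ is not a value of $b$. Then $m'=\int_0^1\chi\,\mathrm dt$, $r'=zm'/r$, and $\|\chi e\|^2=z^2m'/r^2$. Differentiating $\xi=z+z/r-1$ gives $\xi'=(1-\sigma\|\chi e\|^2)/\theta$. It follows from (3.1) that

$$
D_0(p)1=\chi/\xi',\qquad\mathcal SD_0(p)\mathcal S^\star1=m'/\xi'.\tag{5.2}
$$

Both assertions will follow from estimates for

$$
W(z)=\frac{\xi m'-m\xi'}{\xi'+m'}.
$$

*Second step: scaling.* Let $z=32^{-j}Z$ with $Z\in[6,8]$ and $j\ge1$. Then $\{b<z\}=(0,32^{-j}]$, and the integral of $b^2$ over this interval is $c_*32^{-3j}$ with $c_*=1024/1057<1$. Hence

$$
\psi(z)=32^{-j}(1-c_*Z^{-2}),\qquad\psi'(z)=2c_*Z^{-3},\qquad m'(z)=1-32^{-j}.
$$

As $j\to\infty$, we obtain, uniformly in $Z$,

$$
32^jm\to Z,\qquad32^j\xi\to Z+\frac12-\frac{c_*}{2Z^2},\qquad\xi'\to1+\frac{c_*}{Z^3},
$$

and therefore

$$
32^{j+1}W\to\frac{16\,(1-3c_*Z^{-2})}{2+c_*Z^{-3}}\in[7.3,\,8].
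$$

The limit of $32^j\xi$ is below $6.5$ at $Z=6$ and above $8.49$ at $Z=8$. Put $I_j=32^{-j}[7,\,8.25]$. For all sufficiently large $j$, we conclude that

$$
I_j\subset\xi\big(32^{-j}[6,8]\big),\qquad W\big(32^{-j}[6,8]\big)\subset I_{j+1}.\tag{5.3}
$$

*Third step: proof of* (i). Let $\lambda=0$, and let $u$ be independent of $x_1$ with $-\mathcal Su\in I_j$, where $j$ is large. By (5.3), $-\mathcal Su=\xi(z)$ for some $z\in32^{-j}[6,8]$. Then $Pu=1+\xi$ and $\mathcal SF(u)=-\xi-m$. By (3.10) and (5.2), the tangent step $d$ satisfies

$$
-\mathcal S(u+d)=\xi-\frac{\xi+m}{1+m'/\xi'}=W(z)\in I_{j+1}.
$$

The constant $\mathcal Sd$ is positive, and $\nabla\Phi(\mathcal S(u+d))$ is a negative constant by (5.1). Strong convexity gives $\Phi(\mathcal Su)-\Phi(\mathcal S(u+d))\ge\frac12\|\mathcal Sd\|_H^2$, so the full step is accepted. If $u_0$ is a constant in $-I_j$, induction yields $-\mathcal Su_k\in I_{j+k}$. Thus $\|u_k\|_2\ge|\mathcal Su_k|\ge7\cdot32^{-j-k}$.

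*Fourth step: proof of* (ii). Let $f(\lambda)=\int_\Omega\bar u_\lambda\,\mathrm dx$. By (5.1) and Lemma 2.2, $f(\xi(z)+m(z))=m(z)$. Put $z_j=7\cdot32^{-j}$ and $\lambda_j=\xi(z_j)+m(z_j)$. Then $f$ is differentiable at $\lambda_j$. For large $j$ we have $\lambda_j\le15\cdot32^{-j}$ and, by (5.3),

$$
\lambda_jf'(\lambda_j)-f(\lambda_j)=W(z_j)\ge\lambda_j/70.\tag{5.4}
$$

If (ii) were false, $f$ would have a Newton derivative $M$ on $[0,\lambda_0)$. The defining property at $\lambda_j$ forces $M(\lambda)\to f'(\lambda_j)$ as $\lambda\to\lambda_j$, $\lambda\ne\lambda_j$. The defining property at $0$ gives $|f(\lambda)-\lambda M(\lambda)|\le\lambda/100$ for small $\lambda$. Letting $\lambda\to\lambda_j$ in this inequality contradicts (5.4). ∎

Part (ii) concerns the control problem itself, so it restricts other formulations of the optimality system as well.

**Corollary 5.3.** *In Example 5.1, let $X,Y$ be Banach spaces and $\mathcal F:X\times[0,\lambda_0)\to Y$. Let $\lambda\mapsto v_\lambda\in X$ be continuous, with $\mathcal F(v_\lambda,\lambda)=0$ and $\bar u_\lambda=\mathcal Ev_\lambda$ for a bounded linear map $\mathcal E$. Then $\mathcal F$ has no Newton derivative $(M_1,M_2)$ on a set containing the curve $(v_\lambda,\lambda)$ such that, along the curve, $M_1$ is invertible and $M_1^{-1}$ and $M_2$ are uniformly bounded.*

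*Proof.* Suppose that such a derivative exists. Evaluating it at $(v_{\lambda'},\lambda')$, we obtain, as $\lambda'\to\lambda$,

$$
v_{\lambda'}-v_\lambda=-M_1^{-1}M_2(\lambda'-\lambda)+o\big(\|v_{\lambda'}-v_\lambda\|_X+|\lambda'-\lambda|\big).
$$

This first shows $v_{\lambda'}-v_\lambda=O(|\lambda'-\lambda|)$. It then shows that $-\mathcal EM_1^{-1}M_2$ is a Newton derivative of $\lambda\mapsto\bar u_\lambda$, contrary to Theorem 5.2. ∎

The secant rule converges superlinearly in this example by Theorem 3.5. There is no contradiction, because its linearization depends on the residual and needs to be accurate only relative to the solution.

### 5.2. Sharpness of the assumptions

*Example 5.4 (the exponent 3).* Let $\omega(t)=32^j$ on disjoint subintervals of $(0,1)$ of length $31\cdot32^{-3j-1}$, $j\ge0$, and $\omega=0$ elsewhere. Take

$$
H=\mathbb R,\qquad \mathcal Su=\int_\Omega\omega u\,\mathrm dx,\qquad y_d=1,\qquad u_b=-u_a=1.
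$$

Then $\|\mathcal S\|=1$, $\bar u=0$, and $\bar p=\omega\in L^\ell(0,1)$ for every $\ell<3$. Under the probability measure $\omega^2\mathrm dt$, the function $1/\omega$ has the same distribution as $b$ under $\mathrm dt$. For $p=(1+\xi(z))\omega$, the first step of the proof of Theorem 5.2 therefore gives

$$
G(p)=\min(z\omega,1),\qquad\mathcal SG(p)=m(z),\qquad\mathcal SD_0(p)\mathcal S^\star=m'/\xi',
$$

with the same functions $m$ and $\xi$. For $u_0=-c\,\omega$ with $c\in I_j$ and $j$ large, the third step again shows that the tangent rule takes full steps and $\|u_k\|_2\ge7\cdot32^{-j-k}$. Thus, even for constant bounds, the sufficient condition $\bar p(x_1,\cdot)\in L^3$ cannot be replaced by $L^\ell$ with $\ell<3$.

*Example 5.5 (the role of (1.2b)).* Let $H=L^2(0,1)$, $\mathcal Su=\int_0^1u(x_1,\cdot)\,\mathrm dx_1$, $y_d\equiv3$, and $u_b=-u_a=2$. Then (1.1) and (1.2a) hold, but (1.2b) does not. We have $\bar u\equiv1$, $\bar p\equiv2$, and $\bar\theta\equiv1/2$.

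Take $u=1-4\chi_E$ with $E=(0,1)\times(0,\varepsilon)$. Then $p=2+4\chi_E$, and $\theta\to1/2$ as $\varepsilon\to0$. For small $\varepsilon$, the upper bound is active on $E$, and the Newton step of either rule gives $u+d=2$ there. Hence $\|u+d-\bar u\|_2\ge\frac14\|u-\bar u\|_2$. In the presence of bounds, (1.1) alone is therefore not sufficient for the one-step estimate (3.11).

## 6. Conclusion and discussion

The convergence theorem of [8] extends to pointwise bounds $u_a\le0\le u_b$ and to arbitrary starting points under the uniform integrability condition (1.2). For bounds that stay away from zero and adjoint states in $L^3$ on the stripes, the ordinary semismooth Newton step for $u=G(Pu)$ suffices. For general bounds, Newton differentiability can fail in a way that no reformulation in the sense of Corollary 5.3 repairs. The secant correction retains superlinear convergence in this case too.

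Our analysis uses the linearity of the state equation, the condition $\alpha>0$, and exact solutions of (2.2) and (3.2). We have not studied semilinear equations, inexact solves, mesh independence, or the numerical performance of the two rules.
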